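# Mordukhovich Stationarity and an Exact Noise Threshold for a Trust-Region Framework for Noisy Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diouane, El Hallaoui, Kadri and Lamghari proved that their trust-region framework for noisy Bayesian optimization has a limit point at which the Clarke derivative is nonnegative along hypertangent refining directions. Stationarity follows only if these directions turn out to be dense. This paper weakens the hypotheses of that theorem and strengthens its conclusion. We first replace its accuracy conditions by a tail bound and a bound on the conditional value-at-risk of the estimation error, and we show that the threshold in the latter is exact. We then prove Mordukhovich stationarity, which is strictly stronger than Clarke stationarity, with no density assumption. For Lipschitz objectives and any global phase, it is enough that the local phase solve the trust-region subproblem with vanishing relative error. For semismooth objectives, a single local candidate per iteration is enough, provided that a successful direction is tried again and that accepted steps are at most of the order of the radius. Counterexamples show that this restriction on the steps cannot be removed and that no local phase can guarantee Fréchet stationarity.

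## 1 Introduction

We study the problem
$$\min_{x\in\Omega} f(x), \tag{1}$$
where $\Omega\subseteq\mathbb R^d$ is closed and convex with nonempty interior. Throughout, $f:\Omega\to\mathbb R$ is locally Lipschitz, is bounded below by $f_{\rm low}$, and is known only through random estimates of its values.

TREGO [7] is a Bayesian optimization method for (1) that alternates between a global phase over $\Omega$ and a local phase in a trust region. Diouane *et al.* [6] recently turned it into a general framework for noisy evaluations, of which their solver STREGO is an instance. Their main result [6, Theorem 3.2] holds for any global phase. It provides one refined point at which the Clarke–Jahn derivative is nonnegative along hypertangent refining directions.

Related analyses reach conclusions of the same type. Audet *et al.* [3] extended the Clarke analysis of MADS [2] to noisy estimates. Rinaldi *et al.* [19] used a tail bound on the error in the estimated decrease, which allowed them to treat all refining subsequences of unsuccessful iterations. Palmieri *et al.* [17] added extrapolation. They proved Clarke stationarity along subsequences with dense directions, and a complexity bound for Goldstein stationarity in which the number of directions grows as the tolerance decreases. Randomness alone does not ensure stationarity. Huang and Zhang [12] showed that too few independent directions per iteration can cause failure even for convex objectives.

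Clarke stationarity is also a weak property, since $f$ may decrease at a uniform linear rate from every point near a Clarke stationary point. Mordukhovich stationarity excludes exactly this situation. For instance, Gürbüzbalaban and Overton [10] showed that Nesterov's function
$$f(x)=\tfrac14|x_1-1|+\sum_{i=1}^{d-1}\big|x_{i+1}-2|x_i|+1\big| \tag{2}$$
has $2^{d-1}$ Clarke stationary points, whereas its only Mordukhovich stationary point is its minimizer.

Stronger guarantees are known when function values are exact and the method keeps sampling at distances that do not shrink. Audet *et al.* [1] obtain local minimizers from a covering step of fixed radius. Greenstein and Hallak [9] obtain directional stationarity from a probe whose length has a fixed distribution. In the framework of [6], such devices are requirements on the global phase. We ask instead what the shrinking trust region can guarantee by itself, and how much noise it tolerates.

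We give three answers, all within the unchanged framework of [6] and collected in Theorem 3.2. First, the conclusion of [6] holds under weaker conditions on the noise. The main one asks that a conditional value-at-risk of the scaled error be smaller than the sufficient-decrease constant. Second, if the local phase solves its subproblem with vanishing relative error, then every limit point of unsuccessful iterates is Mordukhovich stationary. Third, for semismooth $f$, one local candidate per iteration makes every limit point Mordukhovich stationary, as long as the accepted steps are at most of the order of the radius. The third result is the hardest, because no iteration examines enough points to certify even approximate stationarity. To our knowledge, it is the first guarantee beyond Clarke stationarity, for general semismooth functions, for a method that tests one point per iteration in a geometrically updated trust region.

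Section 2 recalls the framework and the notions of stationarity. Section 3 contains the convergence analysis. Section 4 constructs a local phase that satisfies the hypothesis of the second result. Section 5 presents three counterexamples that delimit the theorem, and Section 6 concludes.

## 2 Preliminaries

This section fixes the algorithm and the tools from variational analysis. The norm is arbitrary except in Section 5, and $B(x,r)$ denotes a closed ball.

### 2.1 The framework

**Algorithm 1** (from [6]). Fix $x_0\in\Omega$, $\delta_0>0$, $\kappa>0$, $0<r_{\min}<r_{\max}$ and $0<\beta_2\le\beta_1\le\beta_0<1<\gamma$ with $\gamma\beta_2\ge1$. For $k=0,1,\dots$, compute an estimate $f_k$ of $f(x_k)$ and proceed as follows.

1. *Global phase.* Generate a candidate in $\Omega$ and estimate its value. If the estimate is at most $f_k-\frac\kappa2\delta_k^2$, the iteration ends and is successful: the candidate becomes $x_{k+1}$ and $\delta_{k+1}=\gamma\delta_k$.
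2. Otherwise, let $\overline\Omega_k=\{x\in\Omega: r_{\min}\delta_k\le\|x-x_k\|\le r_{\max}\delta_k\}$. If this set is empty, the iteration ends and is called empty: $x_{k+1}=x_k$ and $\delta_{k+1}=\beta_0\delta_k$.
3. *Local phase.* Generate a candidate in $\overline\Omega_k$, estimate its value, and apply the test and the update of Step 1. If the test fails, set $x_{k+1}=x_k$. In that case $\delta_{k+1}=\beta_2\delta_k$ if the estimate is at least $f_k+\frac\kappa2\delta_k^2$, and $\delta_{k+1}=\beta_1\delta_k$ otherwise.

Capital letters denote the corresponding random variables, and $\mathcal F_{k-1}$ is generated by everything produced before iteration $k$. We write $X_k^s$ for the last candidate tested at iteration $k$ and $F_k^s$ for its estimate. We also set
$$Q_k=\frac{X_k^s-X_k}{\Delta_k},\qquad \Psi_k=\frac{f(X_k)-f(X_k^s)}{\Delta_k}.$$
Let $\mathcal U$ be the set of iterations with a local phase, and $\mathcal U^-\subseteq\mathcal U$ the set of those that are unsuccessful.

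The analysis in [6] assumes the following, conditionally on $\mathcal F_{k-1}$.

- **(D1)** With probability at least $p>\frac12$, both $|F_k-f(X_k)|$ and $|F_k^s-f(X_k^s)|$ are at most $\varepsilon_f\Delta_k^2$, where $\varepsilon_f\le\kappa/8$.
- **(D2)** Both errors have second moment at most $\varepsilon_v^2\Delta_k^4$.
- **(D3)** $4\nu\varepsilon_v\sqrt{1-p}\le(1-\nu)(1-\beta_0^2)p$, for some $\nu\in(0,1)$ with $\frac{\nu}{1-\nu}\ge\frac8\kappa\max\{1-\beta_0^2,\gamma^2-1\}$.

For bounded iterates, [6, Theorem 3.2] then gives, almost surely, an infinite set $\mathcal K\subseteq\mathcal U$ along which $\Delta_k\to0$, $X_k\to x_*$ and $\lim\Psi_k\le0$. Moreover, $f^\circ(x_*;q)\ge0$ for each hypertangent limit point $q$ of $\{Q_k\}_{k\in\mathcal K}$. Here $q$ is hypertangent at $x_*$ if $y+tu\in\Omega$ for all $y\in\Omega$ near $x_*$, all $u$ near $q$ and all small $t>0$. The Clarke–Jahn derivative $f^\circ(x_*;q)$ is the upper limit of $(f(y+tq)-f(y))/t$ as $y\to x_*$ in $\Omega$ and $t\downarrow0$.

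### 2.2 Stationarity and semismoothness

The slope of $f$ at $x\in\Omega$ is
$$|\nabla f|(x)=\limsup_{y\to x,\ y\in\Omega}\frac{(f(x)-f(y))_+}{\|x-y\|}.$$

**Definition 2.1.** A point $x\in\Omega$ is *Fréchet stationary* if $|\nabla f|(x)=0$. It is *Mordukhovich stationary*, or *M-stationary*, if there are points $y_n\in\Omega$ with $y_n\to x$ and $|\nabla f|(y_n)\to0$.

By [8, Proposition 4.6], $x$ is M-stationary exactly when $0$ belongs to the limiting subdifferential at $x$ of $f$, extended by $+\infty$ outside $\Omega$. Such a point is Clarke stationary. Indeed, if $q$ is hypertangent at $x$, the difference quotients of $f$ at $y_n$ along $q$ have lower limit at least $-|\nabla f|(y_n)\|q\|$, so $f^\circ(x;q)\ge0$. The converse fails for $-|x|$ at $0$.

The next lemma is a standard decrease principle.

**Lemma 2.1.** Let $x\in\Omega$ and $r,c>0$. If $|\nabla f|>c$ on $\Omega\cap B(x,r)$, then some $y\in\Omega$ satisfies $\|y-x\|=r$ and $f(y)\le f(x)-cr$.

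*Proof.* Let $y$ minimize $f+c\|\cdot-x\|$ over $\Omega\cap B(x,r)$. If $\|y-x\|<r$, then $|\nabla f|(y)\le c$, which is excluded. Hence $\|y-x\|=r$, and comparing with $x$ gives the inequality. ∎

**Definition 2.2.** The function $f$ is *one-sidedly semismooth* at $a\in\Omega$ if
$$\langle\nabla f(y),y-a\rangle\ge f(y)-f(a)-o(\|y-a\|) \tag{3}$$
as $y\to a$ through the points of $\operatorname{int}\Omega$ at which $f$ is differentiable.

Condition (3) holds everywhere if $f$ is the restriction of a semismooth function in the sense of Mifflin [14]. This covers $C^1$ functions, finite convex functions, and their sums and compositions. It also covers all locally Lipschitz semialgebraic functions on $\mathbb R^d$ [4].

We will use Lévy's extension of the Borel–Cantelli lemma [16]. If nonnegative, uniformly bounded variables $V_i$ are $\mathcal H_{i+1}$-measurable for a filtration $\{\mathcal H_i\}$, then almost surely $\sum_iV_i$ and $\sum_i\mathbb E(V_i\mid\mathcal H_i)$ converge or diverge together.

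## 3 Convergence analysis

We first control the radius. We then introduce two classes of local phases, analyze the one with a single candidate, and state the main theorem.

### 3.1 The noise condition and the radius

As in [19], we only constrain the error in the estimated decrease. Define
$$E_k=f(X_k^s)-f(X_k)-(F_k^s-F_k),\qquad W_k=\frac{E_k}{\Delta_k^2},\qquad \alpha=\frac{1-\beta_0^2}{\gamma^2-\beta_0^2}.$$
As in [6], the candidate may depend on the errors. This happens, for example, when it is the best point of a noisy batch.

**Assumption 3.1.**

1. There are $s\in\mathbb R$ and $\eta>0$ such that, for all $k$,
$$s+\alpha^{-1}\,\mathbb E\big((W_k-s)_+\mid\mathcal F_{k-1}\big)\le\tfrac\kappa2-\eta .$$
2. For each $\varepsilon>0$ there is $C_\varepsilon$ such that $\mathbb P(|E_k|>\varepsilon\Delta_k\mid\mathcal F_{k-1})\le C_\varepsilon\Delta_k^2$ for all $k$.

The conditional value-at-risk $\operatorname{CVaR}_\alpha(W)$ is the average of the quantile function of $W$ over $(1-\alpha,1)$. Rockafellar and Uryasev [20] showed that it equals $\min_s\{s+\alpha^{-1}\mathbb E(W-s)_+\}$. Thus, when the conditional law of $W_k$ is that of a fixed variable $W$, the first condition reads
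$$\operatorname{CVaR}_\alpha(W)<\kappa/2. \tag{4}$$

**Lemma 3.1.** Conditions (D1)–(D3) imply Assumption 3.1.

*Proof.* Take $s=\kappa/4$. On the event in (D1), one has $W_k\le s$. The Cauchy–Schwarz inequality, (D2) and (D3) give
$$\mathbb E\big((W_k-s)_+\mid\mathcal F_{k-1}\big)\le2\varepsilon_v\sqrt{1-p}\le\frac{(1-\nu)(1-\beta_0^2)}{2\nu}\le\frac{\kappa\alpha}8 ,$$
because the maximum in (D3) is at least $(\gamma^2-\beta_0^2)/2$. The first condition therefore holds with $\eta=\kappa/8$. The second follows from (D2) and Chebyshev's inequality. ∎

The implication is strict. Take the parameters of STREGO ($\gamma=2$, $\beta_0=0.7$, $\kappa=1$) and let $W_k$ be centered Gaussian. Assumption 3.1 allows a standard deviation of $0.31$, whereas (D1)–(D3) cannot hold once it reaches $0.1$.

The next proof uses a Lyapunov function of the usual form [5, 18, 6]. What is new is the choice of its weight.

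**Theorem 3.1.** Under Assumption 3.1(1), one has $\mathbb E\sum_k\Delta_k^2<\infty$. Moreover, almost surely, $\sum_k|f(X_{k+1})-f(X_k)|<\infty$, finitely many iterations are empty, and $\mathcal U^-$ is infinite. If Assumption 3.1(2) also holds, then $E_k/\Delta_k\to0$ almost surely.

*Proof.* The assumption forces $s<\kappa/2$. Set $\mu=(\kappa/2-s)/(\gamma^2-\beta_0^2)$ and $\Phi_k=f(X_k)-f_{\rm low}+\mu\Delta_k^2\ge0$. At a successful iteration, $f(X_{k+1})-f(X_k)\le(W_k-\kappa/2)\Delta_k^2$, so
$$\frac{\Phi_{k+1}-\Phi_k}{\Delta_k^2}\le W_k-\frac\kappa2+\mu(\gamma^2-1)=W_k-s-\mu(1-\beta_0^2).$$
At any other iteration, the left-hand side is at most $-\mu(1-\beta_0^2)$. Since $\mu(1-\beta_0^2)=\alpha(\kappa/2-s)$, in all cases
$$\Phi_{k+1}-\Phi_k\le\big[(W_k-s)_+-\alpha(\kappa/2-s)\big]\Delta_k^2 .$$
As $\Delta_k\le\gamma^k\delta_0$, each $\Phi_k$ is integrable, and $\mathbb E(\Phi_{k+1}-\Phi_k\mid\mathcal F_{k-1})\le-\alpha\eta\Delta_k^2$. Summing yields $\mathbb E\sum_k\Delta_k^2\le\Phi_0/(\alpha\eta)$.

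The increases of $f(X_k)$ add up to at most $\sum_k(W_k-s)_+\Delta_k^2$, which has finite expectation. Since $f$ is bounded below, the decreases are summable as well.

By convexity, $\overline\Omega_k\neq\emptyset$ whenever $r_{\min}\Delta_k<\frac12\operatorname{diam}\Omega$, as noted in [6]. Since $\Delta_k\to0$, finitely many iterations are empty and infinitely many are unsuccessful. Finally, $\sum_k\mathbb P(|E_k|>\varepsilon\Delta_k)\le C_\varepsilon\mathbb E\sum_k\Delta_k^2<\infty$ for each $\varepsilon>0$. The Borel–Cantelli lemma gives the last claim, as in [19]. ∎

### 3.2 Two classes of local phases

**Definition 3.1.** The local phase is *consistent* if, almost surely and for every $R>0$,
$$f(X_k^s)-\min_{\overline\Omega_k}f=o(\Delta_k)\quad\text{along }\{k\in\mathcal U:\|X_k\|\le R\}.$$

Section 4 shows how to enforce this property. The second class tests only one point per iteration.

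**Definition 3.2.** The local phase is *persistent*, with parameter $\varrho\in(0,1]$, if it keeps at most one stored direction (initially none) and acts as follows at each $k\in\mathcal U$.

- If a direction $q$ is stored and $X_k+\Delta_kq\in\Omega$, this point is the candidate.
- Otherwise, the iteration is called *fresh*. Given everything generated so far, the law of the candidate is at least $\varrho$ times the uniform law on $\overline\Omega_k$, whenever this set has positive volume. The direction $Q_k$ is then stored.
- In both cases, the stored direction is erased if the local test fails.

At a fresh iteration, the candidate may thus be chosen freely with probability $1-\varrho$, for example by minimizing a local posterior mean as STREGO does. Trying a successful direction again is an old idea [11, 2], and it is close to the extrapolation used in [17].

We analyze persistent phases on the event
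$$\mathcal J=\Big\{\sup_k\|X_{k+1}-X_k\|/\Delta_k<\infty\Big\}.$$
Local steps always satisfy this bound. Hence $\mathcal J$ holds when the global phase is omitted or succeeds finitely often. It can also be enforced without confining the global search. It suffices to submit a candidate outside $B(X_k,r_{\max}\Delta_k)$ only when its estimated decrease exceeds a fixed positive tolerance, and to submit the incumbent in its place otherwise. By Theorem 3.1, finitely many such distant candidates are accepted.

### 3.3 Analysis of a persistent local phase

In this subsection, Assumption 3.1 holds and the local phase is persistent. A fresh candidate may succeed with very small probability, so the radius can shrink much faster than the iterates move. The proof therefore follows a different quantity, namely the radius plus the distance to a set of possible limits.

**Epochs.** Since $\mathcal U^-$ is infinite, there are infinitely many fresh iterations $\tau_1<\tau_2<\cdots$. *Epoch* $i$ consists of the iterations $\tau_i,\dots,\tau_{i+1}-1$. Write $Y_i=X_{\tau_i}$, $D_i=\Delta_{\tau_i}$ and $Z_i=X^s_{\tau_i}$. Let $\mathcal H_i$ be the $\sigma$-algebra of everything generated before $Z_i$ is drawn.

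An epoch contains at most one failed local test. If it contains no empty iteration, then $D_{i+1}\ge\beta_2\gamma^{\tau_{i+1}-k-1}\Delta_k$ for each of its iterations $k$. Consequently,
$$D_{i+1}\ge\beta_2D_i,\qquad \sum_{k=\tau_i}^{\tau_{i+1}-1}\Delta_k\le K_0D_{i+1},\qquad K_0=\frac{\gamma}{\beta_2(\gamma-1)}. \tag{5}$$
If in addition iteration $\tau_i$ is successful, then $D_{i+1}\ge D_i$, because $\gamma\beta_2\ge1$.

**Localization.** Fix a point $\bar x\in\Omega$ that is not M-stationary. There are $\rho,c>0$ and $L\ge1$ such that $f$ is $L$-Lipschitz and $|\nabla f|>c$ on $\Omega\cap B(\bar x,4\rho)$. There is also $\theta\in(0,1]$ such that
$$\Omega\cap B(y,t)\text{ contains a ball of radius }\theta t\quad\text{for all } y\in\Omega\cap B(\bar x,4\rho),\ 0<t\le\rho. \tag{6}$$
To see this, shrink a fixed ball contained in $\Omega$ toward $y$. We write $\bar r=(r_{\min}+r_{\max})/2$ and $\hat r=(r_{\max}-r_{\min})/2$, and we set
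$$c_1=c\bar r/2,\qquad \xi_i=\mathbf 1\{f(Z_i)\le f(Y_i)-c_1D_i\}.$$

**Lemma 3.2.** There is $p_1\in(0,1)$ such that $\mathbb P(\xi_i=1\mid\mathcal H_i)\ge p_1$ whenever $Y_i\in B(\bar x,2\rho)$ and $r_{\max}D_i\le\rho$.

*Proof.* Lemma 2.1 gives $y\in\Omega$ with $\|y-Y_i\|=\bar rD_i$ and $f(y)\le f(Y_i)-2c_1D_i$. Let $t=\min\{\hat r,c_1/L\}$. Every point of $\Omega\cap B(y,tD_i)$ lies in the trust region and has value at most $f(Y_i)-c_1D_i$. By (6), one can take $p_1=\varrho(\theta t/r_{\max})^d$. ∎

**Lemma 3.3.** Almost surely on $\mathcal J$, if $\{X_k\}$ has a limit point in $B(\bar x,\rho/2)$, then $\{X_k\}$ converges.

*Proof.* Let $\chi_i$ be the indicator of the condition in Lemma 3.2. Since $E_k=o(\Delta_k)$ and $\Delta_k\to0$, the point $Z_i$ is accepted whenever $\xi_i=1$ and $i$ is large. Theorem 3.1 then gives $\sum_i\xi_iD_i<\infty$. Lévy's lemma, applied to $\xi_i\chi_iD_i$, yields $\sum_i\chi_iD_i<\infty$.

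On $\mathcal J$, (5) gives a finite random $C$ such that $\|X_k-Y_i\|\le CD_{i+1}$ for $\tau_i\le k\le\tau_{i+1}$ and all large $i$. Hence $Y_i\in B(\bar x,\rho)$ for infinitely many $i$. Choose such an $i$ so large that $CD_j\le\rho/2$ and $r_{\max}D_j\le\rho$ for all $j\ge i$, and $C\sum_{j>i}\chi_jD_j\le\rho/2$.

If $Y_i,\dots,Y_j\in B(\bar x,3\rho/2)$, then $\chi_{i+1}=\dots=\chi_{j+1}=1$, and therefore $\|Y_{j+1}-Y_i\|\le\rho/2$. By induction, $\chi_j=1$ for all $j\ge i$. Thus $\sum_jD_j<\infty$, and the iterates converge. ∎

The limit is random and is not known when a candidate is drawn. We therefore work with deterministic sets on which (3) holds uniformly.

**Uniform sets.** Let $\varepsilon\in(0,1]$. A nonempty compact set $A\subseteq\Omega\cap B(\bar x,\rho)$ is *$\varepsilon$-uniform*, with size $\zeta\in(0,\rho]$, if $\operatorname{diam}A\le\zeta$ and
$$\langle\nabla f(y),y-a\rangle\ge f(y)-f(a)-\tfrac\varepsilon8\|y-a\| \tag{7}$$
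for all $a\in A$ and all points of differentiability $y\in\operatorname{int}\Omega$ with $\|y-a\|<3\zeta$. For fixed $\varepsilon$ and $\zeta$, the points $a$ satisfying (7) form a closed set. Hence, for each $\varepsilon$, countably many $\varepsilon$-uniform sets cover all the points of $\Omega\cap B(\bar x,\rho)$ at which (3) holds.

**Regular epochs.** Fix an integer $N\ge r_{\max}$ and put $K=NK_0$. Given an $\varepsilon$-uniform set $A$ of size $\zeta$, let $\varepsilon'=\min\{\varepsilon,\varepsilon r_{\min}/8,c_1/2\}$. A pair $(x,\delta)$ is *admissible* if
$$\operatorname{dist}(x,A)\le\zeta,\qquad r_{\max}\delta\le\rho,\qquad \kappa\delta\le2\varepsilon'.$$
Lemma 3.2 applies whenever $(Y_i,D_i)$ is admissible.

An epoch is *regular* if each of its iterations $k$ is nonempty, has admissible $(X_k,\Delta_k)$ and $(X_{k+1},\Delta_{k+1})$, and satisfies $|E_k|\le\varepsilon'\Delta_k$ and $\|X_{k+1}-X_k\|\le N\Delta_k$. The regularity of epoch $i$ is an event of $\mathcal H_{i+1}$.

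In a regular epoch, a candidate that decreases $f$ by at least $2\varepsilon'\Delta_k$ is accepted, and no step increases $f$ by more than $\varepsilon\Delta_k$. Together with (5), this gives
$$\|X_k-Y_i\|\le KD_{i+1}\quad\text{and}\quad N\Delta_k\le KD_{i+1}\qquad(\tau_i\le k\le\tau_{i+1}), \tag{8}$$
$$f(Y_{i+1})\le f(Y_i)-c_1\xi_iD_i+\varepsilon KD_{i+1},\qquad D_{i+1}\ge\xi_iD_i. \tag{9}$$

The next lemma shows that a single epoch can restore the radius, however small it has become.

**Lemma 3.4.** For each $\ell\in(0,1]$ there are $b(\ell),p(\ell)>0$, independent of $\varepsilon$, $A$ and $\zeta$, with the following property. Let $\varepsilon\le\ell$, and let $a$ be an $\mathcal H_i$-measurable point of $A$. If $(Y_i,D_i)$ is admissible and $f(Y_i)-f(a)\ge\ell\|Y_i-a\|>0$, then
$$\mathbb P\big(\text{epoch $i$ is not regular, or }D_{i+1}\ge b(\ell)\|Y_i-a\|\ \big|\ \mathcal H_i\big)\ge p(\ell).$$

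*Proof.* Condition on $\mathcal H_i$. Put $x=Y_i$, $r=\|x-a\|\le2\zeta$, $\omega=\ell/(8L)$ and $b=b(\ell)=\theta\omega/(3K)$. If $D_i\ge br/\beta_2$, the event is certain by (5). We may thus assume $D_i<br/\beta_2$, which implies $r_{\max}D_i\le Kbr\le r/2$.

By (6), $\Omega\cap B(a,\omega r)$ contains a ball $B(a',\theta\omega r)$. Let $t_0=\bar rD_i/\|a'-x\|$, so that $\bar rD_i/(2r)\le t_0\le1$. We say that $Z_i$ is *aimed* if $Z_i=x+t_0(z-x)$ for some $z\in B(a',\theta\omega r/3)$. These points form a ball contained in $\Omega$. Its radius is at least $\bar r\theta\omega D_i/6$, and its center is at distance $\bar rD_i$ from $x$. Hence $Z_i$ is aimed with probability at least
$$p(\ell)=\varrho\big(\min\{\bar r\theta\omega/6,\hat r\}/r_{\max}\big)^d .$$

Suppose that $Z_i$ is aimed, and let $v=z-x$. Then $7r/8\le\|v\|\le9r/8$, and the stored direction $q$ is a positive multiple of $v$. Let $y$ be a point of differentiability in the interior of $\Omega\cap B(x,\omega r)$. Writing $v=(a-y)+(z-a)+(y-x)$ and using (7), we get
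$$\langle\nabla f(y),v\rangle\le f(a)-f(y)+\tfrac\varepsilon8\|y-a\|+2L\omega r\le-\ell r+\tfrac{\ell r}4+3L\omega r\le-\tfrac\ell4\|v\|.$$
By Rademacher's theorem, Fubini's theorem and continuity, $f$ decreases at rate at least $\ell/4$ along every segment of direction $v$ in the convex body $\Omega\cap B(x,\omega r)$.

Assume, for a contradiction, that epoch $i$ is regular and $D_{i+1}<br$. Let $\tau_i\le k\le\tau_{i+1}$. By (8), both $\|X_k-x\|$ and $\|\Delta_kq\|$ are at most $\theta\omega r/3$. Hence $X_k+v\in B(a',\theta\omega r)\subseteq\Omega$, and $X_k+\Delta_kq$ lies on the segment $[X_k,X_k+v]$. It follows that $X_k+\Delta_kq\in\Omega\cap B(x,\omega r)$ and
$$f(X_k+\Delta_kq)\le f(X_k)-\tfrac{\ell}{4}r_{\min}\Delta_k\le f(X_k)-2\varepsilon'\Delta_k .$$
Every local test of the epoch therefore succeeds. At iteration $\tau_{i+1}$, the direction $q$ is still stored and is feasible, so this iteration is not fresh. This contradicts the definition of $\tau_{i+1}$. ∎

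We now remove from $f$ a slowly varying reference level. Define
$$\varphi(x)=\min_{a\in A}\{f(a)+\varepsilon\|x-a\|\},\qquad h=f-\varphi,\qquad A_0=\{a\in A:h(a)=0\}.$$
The function $\varphi$ is $\varepsilon$-Lipschitz and $h\ge0$ on $A$. The set $A_0$ is compact and contains the minimizers of $f$ over $A$. Put
$$h_i=h(Y_i),\qquad S_i=\operatorname{dist}(Y_i,A_0)+D_i .$$
If $(Y_i,D_i)$ is admissible, then $|h_i|\le2L\operatorname{dist}(Y_i,A_0)\le2LS_i$. If epoch $i$ is regular, then (8) and (9) give
$$h_{i+1}\le h_i-c_1\xi_iD_i+2\varepsilon KD_{i+1},\qquad S_i\le2KS_{i+1}. \tag{10}$$

For $M,T>1$, let $\sigma(i)$ be the first $j>i$ such that epoch $j-1$ is not regular or $S_j\notin(S_i/M,\,TS_i)$. This is a stopping time for $\{\mathcal H_j\}$. Let $\mathcal D_i$ be the event that $\sigma(i)<\infty$, epoch $\sigma(i)-1$ is regular and $S_{\sigma(i)}\le S_i/M$. The essential point in the next lemma is that $M$ and $p_*$ do not depend on $T$.

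**Lemma 3.5.** There are $M>1$ and $p_*\in(0,1)$ such that, for every $T>1$, some $\varepsilon\in(0,1]$ has the following property. For every $\varepsilon$-uniform set $A$, one has $\mathbb P(\mathcal D_i\mid\mathcal H_i)\le1-p_*$ whenever $(Y_i,D_i)$ is admissible.

*Proof.* Define, in this order,
$$\lambda=\min\Big\{1,\frac{c_1p_1}{8K}\Big\},\qquad c_2=\frac{\lambda\, b(\lambda/2)}{2L},\qquad m=\Big\lceil\frac{2L+2}{c_1c_2}\Big\rceil,$$
$$M=\max\Big\{2K,\frac{4L}\lambda,\frac2{c_2}\Big\},\qquad p_*=\frac12\min\Big\{\frac{p_1}2,\ p(\lambda/2)\,p_1^m\Big\}.$$
Let $\varepsilon\le\min\{\lambda/2,\ c_1p_1/(4K)\}$. All probabilities and expectations below are conditional on $\mathcal H_i$. Write $S=S_i$, $\sigma=\sigma(i)$ and
$$\Lambda=\sum_{l=i}^{\sigma-1}D_l,\qquad \Gamma=c_1\sum_{l=i}^{\sigma-1}\xi_lD_l .$$

*Step 1: the accumulated error is small.* For $i\le j<\sigma$, one has $|h_j|\le2LTS$ and $D_j\le TS$. Summing (10) over the epochs $i,\dots,j-1$ and adding the term of index $j$ gives
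$$c_1\sum_{l=i}^{j}\xi_lD_l\le(4L+c_1)TS+2\varepsilon K\sum_{l=i}^{j}D_l .$$
Set $j=\min\{\sigma-1,n\}$ and take expectations. The event $\{l<\sigma\}$ belongs to $\mathcal H_l$, and Lemma 3.2 applies on it. Since $2\varepsilon K\le c_1p_1/2$, letting $n\to\infty$ yields
$$\mathbb E\Lambda\le\frac{2(4L+c_1)}{c_1p_1}\,TS.$$
By Markov's inequality, we can reduce $\varepsilon$, independently of $A$ and $S$, so that $2\varepsilon K(\Lambda+S)\le\lambda S/2$ with probability at least $1-p_*$.

On $\mathcal D_i$, we may sum (10) up to epoch $\sigma-1$. As $|h_\sigma|\le2LS/M\le\lambda S/2$ and $D_\sigma\le S$, this gives $\Gamma\le h_i+\lambda S/2+2\varepsilon K(\Lambda+S)$. It is therefore enough to prove that
$$\mathcal D'=\mathcal D_i\cap\{\Gamma\le h_i+\lambda S\}$$
has probability at most $1-2p_*$.

*Step 2: the case $h_i\le\lambda S$.* On $\mathcal D_i$, (8) gives $S\le KS_\sigma+K\Lambda\le S/2+K\Lambda$, so $\Lambda\ge u:=S/(2K)$. For $l\ge i$, define recursively the $\mathcal H_l$-measurable weights
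$$w_l=\mathbf 1\{l<\sigma\}\min\Big\{D_l,\ u-\sum_{i\le j<l}w_j\Big\}.$$
Their sum is at most $u$, and it equals $u$ on $\mathcal D_i$. By Lemma 3.2, $\mathbb E\sum_l(1-\xi_l)w_l\le(1-p_1)u$.

On $\mathcal D'$, one has $\sum_l\xi_lw_l\le2\lambda S/c_1\le p_1u/2$, and so $\sum_l(1-\xi_l)w_l\ge(1-p_1/2)u$. Markov's inequality gives
$$\mathbb P(\mathcal D')\le\frac{1-p_1}{1-p_1/2}\le1-\frac{p_1}2\le1-2p_*.$$

*Step 3: the case $h_i>\lambda S$.* Let $a$ be a measurably chosen point of $A_0$ nearest to $Y_i$, and let $r=\|Y_i-a\|$. Then $\lambda S/(2L)\le r\le S$ and
$$f(Y_i)-f(a)=h_i+\varphi(Y_i)-\varphi(a)\ge(\lambda-\varepsilon)r\ge\lambda r/2 .$$
Consider the events
$$\mathcal C_0=\{\text{epoch $i$ is not regular, or }D_{i+1}\ge c_2S\},\qquad \mathcal C_j=\{\sigma\le i+j\text{ or }\xi_{i+j}=1\}\quad(1\le j\le m).$$
Each $\mathcal C_j$ belongs to $\mathcal H_{i+j+1}$. Lemma 3.4 gives $\mathbb P(\mathcal C_0)\ge p(\lambda/2)$, and Lemma 3.2 gives $\mathbb P(\mathcal C_j\mid\mathcal H_{i+j})\ge p_1$ for $j\ge1$. Their intersection $\mathcal C$ thus has probability at least $2p_*$.

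On $\mathcal C\cap\mathcal D_i$, one has $D_{i+1}\ge c_2S>S/M$, so $\sigma>i+1$. Then $\xi_{i+1}=1$, and (9) gives $D_{i+2}\ge c_2S$. Repeating this argument shows that $\sigma>i+m$ and
$$\Gamma\ge mc_1c_2S\ge(2L+2)S>h_i+\lambda S .$$
Hence $\mathcal C$ and $\mathcal D'$ are disjoint, which completes the proof. ∎

**Proposition 3.1.** Almost surely on $\mathcal J$, the iterates have no limit point in $B(\bar x,\rho/2)$ at which $f$ is one-sidedly semismooth.

*Proof.* Fix $N$, and let $M$ and $p_*$ be given by Lemma 3.5. Choose $t>0$ so small that $(1-p_*)(2KM)^t<1$, and then $T$ so large that
$$(1-p_*)(2KM)^t+T^{-t}\le1. \tag{11}$$
Let $\varepsilon$ be given by Lemma 3.5 for this $T$. For an $\varepsilon$-uniform set $A$ and an index $i_0$, let $\mathcal B$ be the event that all epochs $i\ge i_0$ are regular and that $X_k$ converges to a point $x_*\in A$. By Theorem 3.1 and Lemma 3.3, the event to be excluded is covered, up to a null set, by countably many such events as $N$, $A$ and $i_0$ vary. We show that $\mathbb P(\mathcal B)=0$.

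We first claim that $x_*\in A_0$ almost surely on $\mathcal B$. If $h(x_*)>0$, then some $a$ in a fixed countable dense subset of $A$ satisfies $f(x_*)-f(a)>\varepsilon\|x_*-a\|$. In particular $a\ne x_*$. For this $a$, the hypothesis of Lemma 3.4 holds with $\ell=\varepsilon$ for all large $i$. By Lévy's lemma, almost surely on this event, $D_{i+1}\ge b(\varepsilon)\|Y_i-a\|$ infinitely often. This contradicts $D_i\to0$ and proves the claim. Thus $S_i\to0$ almost surely on $\mathcal B$.

Now let $\sigma_0=i_0$ and $\sigma_{n+1}=\sigma(\sigma_n)$. Set $V_n=(S_{i_0}/S_{\sigma_n})^t$ if $(Y_{i_0},D_{i_0})$ is admissible, $\sigma_n<\infty$ and the epochs $i_0,\dots,\sigma_n-1$ are regular. Set $V_n=0$ otherwise.

By (10), $V_{n+1}\le(2KM)^tV_n$ on $\mathcal D_{\sigma_n}$. Outside this event, $V_{n+1}\le T^{-t}V_n$. Lemma 3.5 and (11) show that $\{V_n\}$ is a nonnegative supermartingale for $\{\mathcal H_{\sigma_n}\}$, so it is almost surely bounded. However, if $\mathcal B$ holds and $S_i\to0$, then every $\sigma_n$ is finite and $V_n\to\infty$. Hence $\mathbb P(\mathcal B)=0$. ∎

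### 3.4 The main result

**Theorem 3.2.** Let Assumption 3.1 hold. Then, almost surely, $\Delta_k\to0$, $f(X_k)$ converges, $\mathcal U^-$ is infinite, and the following statements hold.

1. For any global and local phases, $\limsup_{k\in\mathcal U^-}\Psi_k\le0$. If $(X_k,Q_k)\to(x_*,q)$ along an infinite subset of $\mathcal U^-$ and $q$ is hypertangent at $x_*$, then $f^\circ(x_*;q)\ge0$.
2. If the local phase is consistent, then every limit point of $\{X_k\}_{k\in\mathcal U^-}$ is M-stationary, whatever the global phase. On $\mathcal J$, every limit point of $\{X_k\}$ is M-stationary.
3. If the local phase is persistent, then, on $\mathcal J$, every limit point of $\{X_k\}$ at which $f$ is one-sidedly semismooth is M-stationary. In particular, for semismooth $f$, all limit points are M-stationary on $\mathcal J$.

*Proof.* The opening claims are contained in Theorem 3.1.

(1) For $k\in\mathcal U^-$, the failed test gives $\Psi_k<\frac\kappa2\Delta_k-E_k/\Delta_k$, and the right-hand side tends to $0$. We conclude as in [6]. Along the given subsequence, $X_k+\Delta_kq\in\Omega$ for large $k$. With $L$ a Lipschitz constant of $f$ near $x_*$,
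$$\frac{f(X_k+\Delta_kq)-f(X_k)}{\Delta_k}\ge-\Psi_k-L\|q-Q_k\|,$$
and so $f^\circ(x_*;q)\ge0$.

(2) Let $X_k\to x_*$ along an infinite set $\mathcal K\subseteq\mathcal U^-$. By consistency and part (1), there are positive numbers $\epsilon_k\to0$ such that
$$\min_{\overline\Omega_k}f>f(X_k)-\epsilon_kr_{\max}\Delta_k\qquad(k\in\mathcal K).$$
By Lemma 2.1, some $y_k\in\Omega\cap B(X_k,r_{\max}\Delta_k)$ satisfies $|\nabla f|(y_k)\le\epsilon_k$. Since $y_k\to x_*$, this point is M-stationary.

For large $k$, let $k'\ge k$ be the first index in $\mathcal U^-$. The iterations $k,\dots,k'-1$ are successful, so their radii add up to at most $\Delta_{k'}/(\gamma-1)$. On $\mathcal J$, this gives $\|X_{k'}-X_k\|\to0$. Every limit point of $\{X_k\}$ is then a limit point along $\mathcal U^-$.

(3) By the Lindelöf property, countably many of the balls $B(\bar x,\rho/2)$ of Section 3.3 cover the points that are not M-stationary. Proposition 3.1 applies to each of them. ∎

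By Lemma 3.1, part (1) contains [6, Theorem 3.2]. Parts (2) and (3) replace the density of the refining directions by properties that the user can enforce, and they give a stronger conclusion. Consider again the function (2) on $\mathbb R^d$, which is piecewise linear and has bounded sublevel sets. A Clarke-type theorem leaves $2^{d-1}$ possible limits. Theorem 3.2 shows that the iterates converge to the global minimizer, almost surely with a consistent local phase and almost surely on $\mathcal J$ with a persistent one.

## 4 A consistent local phase

Definition 3.2 can be implemented as stated. This section shows that consistency can be achieved too. Suppose that the oracle returns independent unbiased observations with variance at most $\bar\sigma^2$. The construction needs neither $\bar\sigma$ nor a Lipschitz constant.

Fix a measurable function $e:(0,\infty)\to(0,1]$ with $e(\delta)\to0$ as $\delta\to0$, and write $e_k=e(\delta_k)$. At iteration $k\in\mathcal U$, take a maximal $e_k\delta_k$-separated subset of $\overline\Omega_k$. It has $n_k\le(1+2r_{\max}/e_k)^d$ points. Estimate $f$ at each of them by the median-of-means rule [15], with $m_k=\lceil8\log(2+n_k/\delta_k^2)\rceil$ means of $\lceil(e_k\delta_k)^{-2}\rceil$ observations each. Submit a point with the smallest estimate.

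**Proposition 4.1.** Under Assumption 3.1(1), this local phase is consistent.

*Proof.* By Chebyshev's inequality, each mean has error larger than $2\bar\sigma e_k\Delta_k$ with probability at most $1/4$. By Hoeffding's inequality, the conditional probability that some median has such an error is at most $n_k\exp(-m_k/8)\le\Delta_k^2$. Since $\mathbb E\sum_k\Delta_k^2<\infty$, this happens finitely often almost surely.

Every point of $\overline\Omega_k$ lies within $e_k\Delta_k$ of the separated set. For large $k\in\mathcal U$ with $\|X_k\|\le R$, we thus have
$$f(X_k^s)\le\min_{\overline\Omega_k}f+(L+4\bar\sigma)e_k\Delta_k,$$
where $L$ is a Lipschitz constant of $f$ on $\Omega\cap B(0,R+1)$. ∎

With $e(\delta)=\min\{1,\delta^{1/(d+2)}\}$, this phase uses $O(\delta_k^{-3}\log(1/\delta_k))$ observations, with a constant exponential in $d$. In fixed dimension, this is asymptotically negligible next to the order $\delta_k^{-4}$ that sample averages need to satisfy (D2). Other choices of $e$ make the number of distinct points per iteration grow arbitrarily slowly.

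## 5 Sharpness of the results

We now examine the noise condition, the notion of stationarity and the hypotheses on the local phase. The norm is Euclidean in this section.

### 5.1 The noise threshold

Below the threshold (4), $f(X_k)$ converges and $\Delta_k\to0$. Above it, the method can diverge on a convex quadratic. We take $\beta_0=\beta_1$, as STREGO does. This is no restriction when $\Omega=\mathbb R^d$, since no iteration is then empty.

**Proposition 5.1.** Let $\beta_0=\beta_1$, and let $W$ be a bounded random variable with $\operatorname{CVaR}_\alpha(W)>\kappa/2$. For $f(x)=x_1^2$ on $\mathbb R^2$, there is an instance of Algorithm 1 in which each $W_k$ is independent of $\mathcal F_{k-1}$ and distributed as $W$, and $f(X_k)\to\infty$ almost surely.

*Proof.* Suppose that $|W|\le w$. Let $W_k$ be the quantile function of $W$ evaluated at an independent uniform variable $U_k$. Set $F_k=f(X_k)$ and $F_k^s=f(X_k^s)-W_k\Delta_k^2$. When $\Delta_k^2/f(X_k)$ is small enough, two moves are available.

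- *Accept.* Submit a global candidate of value $f(X_k)+(W_k-\kappa/2)\Delta_k^2$. It passes the test.
- *Reject.* Submit the incumbent, with estimate $F_k$, as the global candidate. Then submit a local candidate of value $f(X_k)+W_k\Delta_k^2$. This requires changing $x_1$ by at most $w\Delta_k^2/\sqrt{f(X_k)}\le r_{\max}\Delta_k$, and $x_2$ is adjusted to reach the annulus. The estimated decrease is zero, so $\Delta_{k+1}=\beta_1\Delta_k$.

The run is divided into cycles, governed by an integer $n$ and a small $\zeta>0$. A cycle starts from a value $H>0$ of $f$ and a radius with $\Delta^2/H\in[\zeta/2,2\gamma^2\zeta]$. During its first $n$ iterations, accept exactly when $U_k>1-\alpha$. Since $\alpha\gamma^2+(1-\alpha)\beta_1^2=1$, the squared radius is a martingale during these iterations. Each of them increases $f$ in conditional mean by $g\Delta_k^2$, where $g=\alpha(\operatorname{CVaR}_\alpha(W)-\kappa/2)>0$. The value $H_1$ reached therefore satisfies $\mathbb E(H_1-H)\ge ng\zeta H/2$, given the past.

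To end the cycle, reject while $\Delta^2\ge\zeta H_1$, and then accept while $\Delta^2<\zeta H_1$. The final squared radius lies in $[\zeta H_1,\gamma^2\zeta H_1)$. The final value $H'$ satisfies $|H'-H_1|\le C\zeta H_1$, where $C=(w+\kappa/2)\gamma^2/(\gamma^2-1)$ does not depend on $n$.

Fix $n$ with $ng/2-2C\ge1$. Throughout a cycle, $\Delta^2/H$ and the relative change of $f$ are at most $C_n\zeta$, for a constant $C_n$ and all small $\zeta$. Hence, for small $\zeta$, both moves remain available, $H_1\le2H$, and the next cycle starts in the required range. The ratio $R=H'/H-1$ satisfies $\mathbb ER\ge\zeta$ and $|R|\le C_n\zeta\le\frac12$. Reducing $\zeta$ if necessary,
$$\mathbb E(H/H')\le1-\mathbb ER+2\,\mathbb ER^2\le1-\zeta/2 .$$
The reciprocals of the values at the starts of the cycles thus have summable expectations, and $f(X_k)\to\infty$ almost surely. ∎

### 5.2 Fréchet stationarity cannot be guaranteed

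**Proposition 5.2.** There is a Lipschitz semialgebraic function on $[-1,1]$, with a choice of $x_0$, $\delta_0$ and a global phase, for which no local phase produces a Fréchet stationary limit point, even with exact values.

*Proof.* Let $a=\kappa/(16\gamma r_{\max}^2)$. Set $f(x)=x$ for $x\le0$ and $f(x)=ax^2$ for $x\ge0$. The only Fréchet stationary point is $-1$. Take $x_0=1$ and $r_{\max}\delta_0\le\frac12$, and let the global phase always submit the incumbent.

We claim that $r_{\max}\delta_k\le x_k/2$ for all $k$. Unsuccessful iterations preserve this bound. At a successful one, $x_k/2\le x_{k+1}<x_k$ and $\frac\kappa2\delta_k^2\le2ax_kr_{\max}\delta_k$. Hence
$$r_{\max}\delta_{k+1}\le\frac{4a\gamma r_{\max}^2}{\kappa}\,x_k=\frac{x_k}4\le\frac{x_{k+1}}2 .$$
All iterates are therefore positive. ∎

The event $\mathcal J$ holds in this example. Thus M-stationarity cannot be replaced in Theorem 3.2 by Fréchet stationarity, directional stationarity or local minimality.

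### 5.3 A bounded number of points and an arbitrary global phase

The last example shows that $\mathcal J$ cannot be dropped from part (3). It also shows that the conclusion of part (2) requires an unbounded number of points per iteration. Hiding the descent directions in a narrow region is a familiar device in oracle lower bounds; see Kornowski and Shamir [13].

**Proposition 5.3.** Suppose that values are exact. Consider a possibly randomized local phase that knows $f$ only through the evaluations made so far. Suppose that it evaluates at most $n$ points per iteration, all in $\overline\Omega_k$, and submits one of them. For each $\epsilon>0$, there are a Lipschitz function on a ball of $\mathbb R^3$, a choice of $x_0$ and $\delta_0$, and a global phase with the following property. With probability at least $1-\epsilon$, the iterates converge to a point that satisfies (3) and is not M-stationary.

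*Proof.* Choose $m$ with $4\gamma^2\beta_1^m\le1$. Then choose $M\ge4$ so large that $\psi=\arccos\frac{M-1}{M+1}$ satisfies $24\gamma^2nm\psi\le\pi$. For $j\ge0$, let $z_j=(2^{-j},0)\in\mathbb R^2$, and let $u_j$ be independent unit vectors with polar angle uniform in $[\pi/3,2\pi/3]$. For $w\in\mathbb R^2$ and $t\in\mathbb R$, define
$$g_j(w)=2^{-j-2}+\min\big\{\|w-z_j\|,\ M\|w-z_j\|-(M+1)\langle u_j,w-z_j\rangle\big\},$$
$$g=\inf_jg_j,\qquad f(t,w)=\min\big\{g(w),\ t^2-(2M+2)\|w\|\big\},\qquad \Omega=B(0,M+5).$$
The second term in $g_j$ is strictly smaller than the first only in the *sector* where the angle between $w-z_j$ and $u_j$ is less than $\psi$. The function $g$ is $(2M+1)$-Lipschitz, and $g(0)=0$.

*No interior point is M-stationary.* The first term in $g_j$ decreases at rate $1$ toward $z_j$. The second decreases at rate at least $1$ along $u_j$, and the two agree at $z_j$. Hence $g_j$ has slope at least $1$ everywhere. The same holds for every subsequential limit of the $g_j$, since it has the same form. At each point, the infimum $g$ is attained by some $g_j$ or by such a limit. The function $t^2-(2M+2)\|w\|$ also has slope at least $1$. Thus $|\nabla f|\ge1$ on $\operatorname{int}\Omega$.

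*Local form of $f$.* Let $y_j=((M+2)2^{-j/2},z_j)$ and $B_j=B(y_j,2^{-j}/32)$. Let $(t,w)\in B_j$, $i\ne j$ and $r=\|z_i-z_j\|\ge2^{-j-1}$. Then $\|w-z_j\|\le r/16$, so $\|w-z_i\|\ge15r/16$ and $\langle u_i,w-z_i\rangle\le9r/16$. As $\frac{M-1}{M+1}\ge\frac35$, the point $w$ lies outside the $i$th sector, and
$$g_i(w)\ge2^{-j-2}-\tfrac r4+\tfrac{15r}{16}\ge g_j(w).$$
Also, $t^2-(2M+2)\|w\|\ge\big((M+1)^2-4(M+1)\big)2^{-j}\ge g_j(w)$. Hence $f(t,w)=g_j(w)$ on $B_j$.

*Condition (3).* It holds at $y_j$, because $f-f(y_j)$ is locally positively homogeneous about $y_j$. At the origin, consider a point of differentiability $y=(t,w)$. If $\|w\|>t^2$, then $f=t^2-(2M+2)\|w\|$ near $y$, and $\langle\nabla f(y),y\rangle-f(y)=t^2\ge0$. If $\|w\|\le t^2$, then both $f(y)$ and $\langle\nabla f(y),y\rangle$ are $O(t^2)$. So (3) holds at $0$ as well.

*The run.* Start at $y_0$. Stage $j$ begins when the incumbent becomes $y_j$, and we write the radius at that time as $2^{-j}R_j$. The global phase submits $y_{j+1}$ right after the first local success of stage $j$, and submits the incumbent at all other times.

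Choose $\bar R>0$ with $r_{\max}\bar R\le1/32$ and $\kappa\gamma^2\bar R^2\le3/16$, and suppose that $R_0,\dots,R_j\le\bar R$. All local evaluations of stage $j$ then lie in $B_j$. Since $f\ge f(y_{j+1})+3\cdot2^{-j}/32$ on $B_j$, the point $y_{j+1}$ is accepted when it is submitted.

Until an evaluated point of stage $j$ falls in the $j$th sector, no observed value depends on $u_j$ and all local tests of the stage fail. A success within the first $m$ iterations of the stage therefore has conditional probability at most $nm\cdot2\psi/(\pi/3)$. Setting $R_{j+1}=0$ if the stage never ends, we get
$$\mathbb E(R_{j+1}\mid\text{the run before stage }j)\le2\gamma^2\big(\beta_1^m+6nm\psi/\pi\big)R_j\le R_j .$$
Apply the maximal inequality to this supermartingale, stopped when it exceeds $\bar R$. With $\delta_0=\epsilon\bar R$, it gives $\sup_jR_j\le\bar R$ with probability at least $1-\epsilon$. On this event, the iterates converge to some $y_j$ or to $0$. By Fubini's theorem, the same probability bound holds for some fixed sequence $\{u_j\}$. ∎

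## 6 Conclusion

The trust region of the framework of Diouane *et al.* can guarantee more than Clarke stationarity, and under more noise than was previously allowed. The admissible noise is governed by a conditional value-at-risk whose level depends only on the update factors. Below this threshold, a consistent local phase yields Mordukhovich stationarity for Lipschitz objectives. A persistent local phase does so for semismooth objectives with one candidate per iteration, when the accepted steps are at most of the order of the radius. No local phase can guarantee Fréchet stationarity.

Three questions remain open. We do not know whether one-sided semismoothness can be removed from part (3) of Theorem 3.2. The results are asymptotic, and the probabilities used in the proofs are exponentially small in $d$, so useful rates are likely to require more structure. Finally, parts (2) and (3) do not cover the purely greedy local phase of STREGO as currently implemented. Making that phase persistent costs no additional evaluation per iteration, and its practical effect remains to be tested.
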